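**Observation timing sets the thermodynamic cost of prediction from rare observations**

Claude

*Autonomous unpublished manuscript*

**Abstract:** An autonomous memory that keeps a fixed fraction of the information in rare Poisson observations spends work of order $k_BT\ln(\gamma/f)$ per observation, where $\gamma$ is the switching rate of the environment and $f$ is the sampling frequency. We ask how this cost depends on when the observations are made. The setting is a binary environment, a sample-and-hold sensor and a memory with bounded transition rates. For independent, identically distributed waiting times $\Delta$, we prove that the least work per observation needed to keep a fixed, sufficiently small fraction of the available predictive information is of order $k_BT\langle\ln(1+2\gamma\Delta)\rangle$. The constants do not depend on the waiting time distribution. Periodic sampling therefore carries the full logarithmic penalty, whereas bursts of about $\ln(\gamma/f)$ observations, produced by an equilibrium gate, remove it. We then optimize over memories and all stationary ergodic schedules independent of the environment, with a small budget $P$ for sampling and memory power. The predictive information in the memory state scales as $P^2$ for two states, as $P/\ln(P_{ref}/P)$ for three, and as $P$ for four or more. Four states thus reach the scaling of an ideal observer, and no such schedule allows three to do so.

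## 1. Introduction.

Molecular sensors seldom receive their measurements at a uniform rate. Receptors are gated, and a diffusing molecule may return to its target many times before leaving. The thermodynamics of sensing relates dissipation to what a system learns and predicts [1,2], including for inputs with nonexponential dwell times [3,4]. For autonomous detectors, dissipation has also been related to dark counts [5].

Dobrynin and Stroujkova [6] recently found a cost specific to rare observations. With Poisson sampling and power $P\to0$, an ideal observer obtains predictive information proportional to $P$. A physical memory obtains only $\Theta(P^2)$ with two states and $\Theta(P/\ln(P_{ref}/P))$ with three or more. No change of memory architecture removes the logarithm. Here we keep their sensor, memory and work accounting, and ask whether the same observations can be made cheaper by rearranging them in time.

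We obtain two results. First, let the gaps $\Delta$ between observations be independent, with any common distribution of finite mean. For a memory with bounded rates, the least work per observation that retains a fixed small fraction $\theta$ of the available information is

$$W_\theta=\Theta\big(k_BT\,\langle\ln(1+2\gamma\Delta)\rangle_0\big),\tag{1}$$

where $\langle\cdot\rangle_0$ averages over gaps. The cost is set by the mean logarithm of the gap, which can be far smaller than the logarithm of the mean gap.

Second, let the schedule be optimized together with the memory, over all stationary ergodic schedules independent of the environment. The largest predictive information held in at most $n$ states with bounded rates is

$$\widehat G_n(P)=\begin{cases}\Theta(P^2),&n=2,\\ \Theta\big(P/\ln(P_{ref}/P)\big),&n=3,\\ \Theta(P),&n\ge4,\end{cases}\qquad P\to0,\tag{2}$$

with $P_{ref}$ a fixed power scale. A fourth state, which does not improve the scaling under Poisson sampling, now removes the penalty.

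The closest analogue we know is in communication theory. Chandar, Tchamkerten and Tse [7] showed that an unknown arrival time adds a synchronization cost that can be shared among the bits of a burst. That cost measures uncertainty about timing. The cost in Eq. (1) is largest, at fixed frequency, for periodic observations, whose timing is completely predictable. It is paid for emptying the informative states during a long gap, whether or not the gap was expected.

## 2. Model and Results

The environment $Y=\pm1$ switches at rate $\gamma$, and we write $\lambda=2\gamma$. An observation costs energy $E_s>0$ and returns $z$ with probability $(1+\eta Yz)/2$, where $0<\eta\le1$. The sensor $Z$ holds the last result. The memory $M$ has finitely many states and transition rates $w^z_{ij}$ that depend only on $Z$. Every channel has a reverse, and total escape rates are at most $\kappa$. The power is $fE_s+P_m$, with

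$$P_m=k_BT\sum_z\sum_{i\ne j}a_z(i)\,w^z_{ij}\ln\frac{w^z_{ij}}{w^z_{ji}},\qquad a_z(i)=\Pr(Z=z,M=i).\tag{3}$$

Performance is measured by

$$G_\tau=I(M_t;Y_{t+\tau})=\sum_ip_i\,\Phi(qs_i),\qquad\Phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\tag{4}$$

where $p_i=\Pr(M=i)$, $s_i=\langle Y\mid M=i\rangle$ and $q=e^{-\lambda\tau}$.

These definitions are those of Ref. [6], and we change only the observation times. A *schedule* is a stationary ergodic simple point process of frequency $0<f<\infty$, independent of the environment and of all other noise. A *renewal schedule* has independent, identically distributed gaps. The memory rates may be tuned to the statistics of the schedule, but the memory receives no timing signal.

An ideal observer who knows all past observation times and outcomes has predictive information

$$U_\tau=\Theta(\varphi),\qquad\varphi=\frac f\lambda\,\langle1-e^{-\lambda\Delta}\rangle_0.\tag{5}$$

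Roughly, $\varphi$ is the fraction of time for which the last observation is still relevant. Let $W_\theta$ be the infimum of $P_m/f$ over memories with $G_\tau\ge\theta U_\tau$. The precise form of Eq. (1) is as follows.

*There are constants $\theta_0,C>0$, and for each $0<\theta\le\theta_0$ a constant $c_\theta>0$, such that every renewal schedule satisfies*

$$c_\theta\,\langle\ln(1+\lambda\Delta)\rangle_0\le\frac{W_\theta}{k_BT}\le C\,\langle\ln(1+\lambda\Delta)\rangle_0.\tag{6}$$

*Apart from the dependence of $c_\theta$ on $\theta$, the constants depend only on $\eta$, $q$ and $\kappa/\lambda$.*

The lower bound rests on an explicit inequality, valid for every renewal schedule and every finite memory (Section S3):

$$G_\tau\le\frac{4\Phi(q)}{\Lambda}\left(\frac{P_m}{\lambda k_BT}+4\varphi\right),\qquad\Lambda=\frac{\langle\ln(1+\lambda\Delta)\rangle_0}{\langle1-e^{-\lambda\Delta}\rangle_0}.\tag{7}$$

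Informative states must be occupied just after an observation and nearly empty late in a long gap. The memory rates are constant during the gap, so this depletion is a free relaxation. Its dissipation is at least of the order of the logarithm of the depletion factor.

The upper bound is attained by a memory that stores a sign and a depth of sleep (Sections S4 and S5). A sensor change wakes it, and a long silence lets it descend through increasingly stable levels. A gap of length $\Delta$ takes it only as far as a depth that costs about $k_BT\ln(1+\lambda\Delta)$. At most $6+2\log_2[1+\ln(1/\varphi)]$ states are used.

A simple schedule with a small mean logarithm comes from a two-state gate in equilibrium. Observations occur at a fixed, sufficiently small rate $r$ while the gate is open, and not at all while it is closed. If an opening yields $b\ge1$ observations on average, then for small fixed $\theta$ and $f\le r/2$,

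$$W_\theta=\Theta\left(k_BT\left[1+\frac{\ln(\lambda/f)}b\right]\right),\tag{8}$$

and four memory states attain this order. The memory stays awake for a time comparable to a burst and rewrites its sign at constant cost. It pays the logarithm only when it falls asleep, and it never observes the gate. For these schedules, bursts of order at least $\ln(\lambda/f)$ are necessary and sufficient for bounded work per observation. This gives the last line of Eq. (2).

Bursts also arise without a gate. Let a messenger perform a simple random walk on a large periodic lattice in $d$ dimensions, with one step per time $1/\lambda$. Each visit to a given site triggers an observation. As the lattice grows and $f\to0$, Eq. (6) gives (Section S8)

$$\frac{W_\theta}{k_BT}=\begin{cases}\Theta(1),&d=1,\\ \Theta(\ln\ln(\lambda/f)),&d=2,\\ \Theta(\ln(\lambda/f)),&d\ge3.\end{cases}\tag{9}$$

No choice of schedule improves the power scaling of smaller memories. Two states always obey (Section S6)

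$$G_\tau\le16\,\Phi(q)\,(f/\lambda)^2.\tag{10}$$

The obstruction for three states is less direct (Section S7). If one state is rare, then under each sensor value only one pair of states can exchange probability cheaply. If the two sensor values use different pairs, the exchanges approach a common equilibrium and stop responding to the sensor. If they use the same pair, that pair cannot be filled enough to carry a useful signal. In both cases a sustained response requires transitions that cost a logarithm.

Equations (7) and (10) do not use the rate cap $\kappa$. For Poisson sampling and readout from the memory alone, they answer the two questions left open in Section S11 of Ref. [6]. The logarithmic bound needs no cap even at $\eta=1$, and the quadratic bound needs none at any accuracy.

## 3. Conclusions.

The sampling frequency alone does not determine the cost of recording rare observations. For renewal schedules, the cost is fixed up to constants by the mean logarithm of the waiting time. At a given frequency it can be as small as a constant multiple of $k_BT$ or as large as the Poisson penalty.

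Timing and architecture must cooperate to reach the lower value. Under Poisson sampling no memory achieves information linear in power, and with three states and bounded rates no schedule does. An equilibrium gate together with a four-state memory achieves it.

**Supplementary Material**

Proofs of the renewal work bound, the ladder and four-state constructions, the two-state and three-state bounds for arbitrary schedules, and the diffusive example follow the references.

**Data Availability**

All results are analytical, and no data were generated.

**References**

[1] S. Still, D. A. Sivak, A. J. Bell and G. E. Crooks, Phys. Rev. Lett. **109**, 120604 (2012).

[2] A. C. Barato, D. Hartich and U. Seifert, New J. Phys. **16**, 103024 (2014).

[3] N. B. Becker, A. Mugler and P. R. ten Wolde, arXiv:1312.5625.

[4] S. E. Marzen and J. P. Crutchfield, arXiv:1707.03962.

[5] E. Schwarzhans et al., arXiv:2508.16375.

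[6] A. V. Dobrynin and A. Stroujkova, *Logarithmic thermodynamic cost of prediction from rare observations*, arXiv preprint (November 2026).

[7] V. Chandar, A. Tchamkerten and D. Tse, *Asynchronous capacity per unit cost*, arXiv:1007.4872.

[8] N. Shiraishi and K. Saito, Phys. Rev. Lett. **123**, 110603 (2019).

[9] U. Seifert, Rep. Prog. Phys. **75**, 126001 (2012).

[10] N. Shiraishi, K. Funo and K. Saito, Phys. Rev. Lett. **121**, 070601 (2018).

[11] J. Augustine, S. Irani and C. Swamy, SIAM J. Comput. **37**, 1499 (2008).

[12] S. Rahav, J. Horowitz and C. Jarzynski, Phys. Rev. Lett. **101**, 140602 (2008).

[13] V. Y. Chernyak and N. A. Sinitsyn, Phys. Rev. Lett. **101**, 160601 (2008).

[14] A. Dvoretzky and P. Erdős, Proc. Second Berkeley Symposium, 353 (1951); F. Spitzer, *Principles of Random Walk* (Springer, 1976).

# Supplementary Material

### S1. Model, dynamics, and work accounting

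We use units with $\lambda=k_BT=1$.

**Averages.** Stationary averages are written $\langle\cdot\rangle$, and $\langle X;E\rangle$ means $\langle X\mathbf 1_E\rangle$. The gap (Palm) average $\langle\cdot\rangle_0$ places an observation at time $0$ and the next at time $\Delta$. The two averages are related by

$$\langle X\rangle=f\Big\langle\int_0^\Delta X_t\,dt\Big\rangle_0.\tag{S1.1}$$

In particular, $\langle\Delta\rangle_0=1/f$. If $\zeta$ is the time since the last observation, then

$$\Pr(\zeta\le t)=f\langle\min(\Delta,t)\rangle_0,\qquad\varphi=\langle e^{-\zeta}\rangle\le f,\qquad\varphi\le f\langle\min(\Delta,1)\rangle_0\le2\varphi.\tag{S1.2}$$

By sign symmetry, the two values of $Z$ are equally likely given the schedule.

**Conditional memory distribution.** We assume that the channels for the two sensor values together connect all states. The propagator over $2n$ successive holds of the sensor is then strictly positive, so by ergodicity the memory forgets its initial state. Its stationary distribution $\pi(t)$ given the past is a function of the sensor history and solves $\dot\pi=\pi W_{Z}$, where $W_z$ is the generator with rates $w^z_{ij}$.

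Put $c_i=\langle Y\pi_i\rangle=p_is_i$. The environment is Markovian and its mean decays at unit rate. Stationarity of $\langle Y\pi_i\rangle$ therefore gives

$$c_i=\langle Y\dot\pi_i\rangle.\tag{S1.3}$$

**Work.** The entropy production rate of $\pi$ is

$$\sigma=\sum_{i<j}(\pi_iw^Z_{ij}-\pi_jw^Z_{ji})\ln\frac{\pi_iw^Z_{ij}}{\pi_jw^Z_{ji}}\ge0.$$

It differs from the instantaneous work rate by the derivative of the Shannon entropy of $\pi$, which is bounded. Hence

$$P_m=\langle\sigma\rangle.\tag{S1.4}$$

**Predictive information.** The series in Eq. (4) gives

$$\frac{q^2}2\chi\le G_\tau\le\Phi(q)\chi,\qquad\chi=\sum_ip_is_i^2.\tag{S1.5}$$

### S2. Information available from observations

Let $h$ be the mean of $Y$ given all past observation times and outcomes. Then $U_\tau=\langle\Phi(qh)\rangle$ and $|h|\le e^{-\zeta}$. Since $c_i=\langle h\pi_i\rangle$,

$$|c_i|\le\langle e^{-\zeta}\pi_i\rangle,\qquad\chi\le\sum_i|c_i|\le\varphi.\tag{S2.1}$$

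This is the counterpart of the bias budget of Ref. [6]. It gives $G_\tau\le\Phi(q)P/E_s$, the upper bound in the last line of Eq. (2).

Given the schedule, both $YZ$ and $hZ$ have mean $\eta e^{-\zeta}$. Thus $\langle YZ\rangle=\eta\varphi$, and

$$\langle h^2\rangle\ge\eta^2\langle e^{-2\zeta}\rangle=\frac{\eta^2f}2\langle1-e^{-2\Delta}\rangle_0\ge\frac{\eta^2\varphi}2.$$

Together with $\langle h^2\rangle\le\varphi$, this proves Eq. (5):

$$\frac{q^2\eta^2}4\varphi\le U_\tau\le\Phi(q)\varphi.\tag{S2.2}$$

### S3. Why long gaps cost work

#### S3.1. Dissipation during a gap

If $\pi$ evolves under a fixed generator, then for $t_0\le s$,

$$\int_{t_0}^s\sigma\,dt\ge D\big(\pi(t_0)\,\|\,\pi(s)\big),\tag{S3.1}$$

where $D$ is relative entropy. This inequality is due to Shiraishi and Saito [8], who state it under detailed balance. Its trajectory proof needs only reversible channels.

To see this, let $t'$ be the midpoint of $[t_0,s]$. The entropy produced on $[t_0,t']$ is a relative entropy between two path laws [9]. One is the law of the actual trajectory. The other is that of a trajectory of equal duration, started from $\pi(t')$ and read backwards. Their initial states have distributions $\pi(t_0)$ and $\pi(s)$, so data processing gives Eq. (S3.1).

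#### S3.2. Finite sampling bound

Consider a renewal schedule and a memory with $\chi>0$. Define

$$F(t)=\Pr\nolimits_0(\Delta\ge t),\qquad m=\int_0^\infty e^{-t}F\,dt=\frac\varphi f,\qquad a=\frac\chi{4\varphi}\le\frac14.$$

**Informative states.** As in Ref. [6], we single out the strongly biased states, $R=\{i:|s_i|\ge2a\}$. By Eq. (S2.1), the other states contribute at most $2a\varphi=\chi/2$ to $\chi$. Hence

$$\sum_{i\in R}|c_i|\ge2a\varphi,\qquad\sum_{i\in R}p_i\le\frac\varphi{2a}.$$

Start just after an observation and continue the memory evolution indefinitely with the sensor held fixed. Let $\rho(t)$ be the mean probability of $R$ at time $t$, and let $\Sigma(t)$ be the mean entropy produced by then. The next gap is independent of the starting data $(\pi(0),Z)$. Equations (S1.1), (S1.4) and (S2.1) therefore give

$$\int_0^\infty e^{-t}F\rho\,dt\ge2am,\qquad\int_0^\infty F\rho\,dt\le\frac m{2a},\qquad P_m=f\langle\Sigma(\Delta)\rangle_0.\tag{S3.2}$$

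**Early occupation and late depletion.** Set $t_1=\ln(1/a)$ and $t_2=2t_1>1$. Since $F$ is nonincreasing, times beyond $t_1$ contribute at most $am$ to the first integral. Consequently, $\rho(t_0)\ge a$ for some $t_0\le t_1$.

For $t\ge t_2$ with $F(t)>0$, the second integral supplies a time $s\in[t/2,t]$ with $\rho(s)\le m/[atF(t)]$. Apply Eq. (S3.1) on $[t_0,s]$, coarse grain into $R$ and its complement, and average using the joint convexity of $D$. This gives

$$\Sigma(t)\ge\rho(t_0)\ln\frac1{\rho(s)}-\ln2\ge a\ln\frac{atF(t)}m-\ln2.\tag{S3.3}$$

**Average over gaps.** Put $v=F(t_2)$, so that $v\le2m$. Since $\Pr_0(F(\Delta)\le y)\le y$,

$$\langle\ln F(\Delta);\Delta\ge t_2\rangle_0\ge-\int_0^1\frac{\min(y,v)}y\,dy=v\ln v-v.$$

It follows that $\langle\ln[F(\Delta)/m];\Delta\ge t_2\rangle_0\ge v\ln(v/m)-v\ge-m$.

For short gaps we use $\ln(1+\Delta)\le\Delta\le(1+\Delta)(1-e^{-\Delta})$. This gives

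$$\langle\ln(1+\Delta)\rangle_0\le\langle\ln\Delta;\Delta\ge t_2\rangle_0+2m\ln2+(1+t_2)m.$$

Averaging Eq. (S3.3) over the gaps with $\Delta\ge t_2$ now yields

$$\frac{P_m}f\ge a\langle\ln(1+\Delta)\rangle_0-m\big[2a+4a\ln(1/a)+2(1+a)\ln2\big].$$

The bracket is less than $4$ for $a\le1/4$. Therefore

$$P_m+4\varphi\ge af\langle\ln(1+\Delta)\rangle_0=\frac{\chi\Lambda}4.\tag{S3.4}$$

With Eq. (S1.5), this proves Eq. (7). For Poisson sampling, $\Lambda\ge\ln(1/f)-1$ and $\varphi\le f\le P/E_s$. The logarithmic power bound then follows with no rate cap.

#### S3.3. Removing the additive term

We now use the cap, in a Cauchy–Schwarz estimate of the kind used for speed limits [10]. By Eq. (S1.3),

$$\chi=\sum_is_ic_i=\Big\langle Y\sum_{i<j}(\pi_iw^Z_{ij}-\pi_jw^Z_{ji})(s_j-s_i)\Big\rangle.$$

The inequality $(x-y)^2\le\frac12(x+y)(x-y)\ln(x/y)$ gives

$$\chi^2\le\frac{P_m}2\sum_{i\ne j}\langle\pi_iw^Z_{ij}\rangle(s_i-s_j)^2\le2\kappa\chi P_m.$$

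The last step uses $(s_i-s_j)^2\le2s_i^2+2s_j^2$. It also uses that the mean fluxes into and out of state $i$ are equal and at most $\kappa p_i$. Thus $\chi\le2\kappa P_m$.

If $G_\tau\ge\theta U_\tau$, Eqs. (S1.5) and (S2.2) give $a\ge a_\theta=\theta q^2\eta^2/[16\Phi(q)]$. Then $4\varphi=\chi/a\le2\kappa P_m/a_\theta$. Substitution into Eq. (S3.4) proves the lower bound in Eq. (6), with $c_\theta=a_\theta^2/(a_\theta+2\kappa)$.

### S4. A ladder of sleep states

**Construction.** The states are pairs $(j,S)$, with level $j=0,\dots,J$ and sign $S=\pm1$, where $J\ge1$. Level $0$ is awake. Fix $u=\min(1,\kappa/2)$ and $0<\varepsilon\le1/2$. Choose rates $0<k_j\le u$ and numbers $Q_j$ such that

$$Q_0\le\dots\le Q_J=1,\qquad Q_j\ge\Pr(\zeta\le1/k_j)\quad(j<J).\tag{S4.1}$$

**Table S1.** Channels active when $Z=z$.

| Channel | Forward transition | Forward rate | Reverse rate |
|---|---|---|---|
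| Descend, $0\le j<J$ | $(j,z)\to(j+1,z)$ | $k_j$ | $\varepsilon k_jQ_j/Q_{j+1}$ |
| Wake, $0\le j\le J$ | $(j,-z)\to(0,z)$ | $u$ | $\varepsilon^{j+1}u$ |

All escape rates are at most $2u\le\kappa$, and the network for each sensor value is a tree. For $J=1$ the states resemble the fresh and stale states of the numerical four-state design in Ref. [6]. The important difference is that an awake state of the wrong sign is rewritten here without passing through sleep.

**Currents and occupations.** Let $I_j$ be the mean net current through descending channel $j$, and let $I_w$ be the total over the wake channels. During one gap, the net number of crossings of a tree edge is at most one. It is also at most the number of forward jumps, whose mean is at most $k_j\Delta$. The same reasoning applies to net passages from $\{S\ne Z\}$ to $\{S=Z\}$. By Eq. (S1.2),

$$I_j\le f\langle\min(1,k_j\Delta)\rangle_0\le k_jQ_j,\qquad I_w\le f\langle\min(1,u\Delta)\rangle_0\le2\varphi.\tag{S4.2}$$

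For $y_j=\Pr(M=(j,Z))$, the first bound reads $y_j/Q_j\le1+\varepsilon y_{j+1}/Q_{j+1}$. Descending induction from $y_J\le1$ gives $y_j\le2Q_j$.

The total reverse wake flux is therefore at most $4\varepsilon uQ_0$. The reverse flux through descending channel $0$ is at most $2\varepsilon uQ_0$. Since $u\Pr(S\ne Z)\le I_w+4\varepsilon uQ_0$, we obtain

$$\Pr(j=0)\le y_0+\Pr(S\ne Z)\le4Q_0+2\varphi/u.\tag{S4.3}$$

**Work.** Wake channel $l$ has affinity $(l+1)\ln(1/\varepsilon)$. By stationarity, $I_j$ equals the sum of the net wake currents from levels $l>j$. The wake channels therefore consume power $(I_w+\sum_jI_j)\ln(1/\varepsilon)$. Adding the descending channels and using Eq. (S4.2),

$$P_m\le2\varphi\ln\frac1\varepsilon+\sum_{j<J}k_jQ_j\ln\frac{Q_{j+1}}{\varepsilon^2Q_j}.\tag{S4.4}$$

**Information.** Consider the readout $g=S\,\mathbf 1_{j=0}$. Forward jumps give $S$ the drift $u(Z-S)$. They give $g$ the drift

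$$-k_0g+\frac u2(Z-S)+(u-k_0)Z\,\mathbf 1_{M=(0,-Z)}.$$

Equation (S1.3) then gives

$$\langle YS\rangle=u\langle Y(Z-S)\rangle+\delta_S,$$

$$(1+k_0)\langle Yg\rangle=\frac u2\langle Y(Z-S)\rangle+(u-k_0)\langle hZ\,\pi_{(0,-Z)}\rangle+\delta_g.$$

The remainders come from reverse jumps, and the flux bounds above give $|\delta_S|\le8\varepsilon uQ_0$ and $|\delta_g|\le10\varepsilon uQ_0$. Since $\langle YZ\rangle=\eta\varphi$, the first equation implies $\langle Y(Z-S)\rangle=(\eta\varphi-\delta_S)/(1+u)$. Hence

$$(1+k_0)\langle Yg\rangle\ge\frac{u\eta\varphi}4-12\varepsilon uQ_0-(u-k_0)\langle(hZ)_-\rangle,$$

where $(x)_-=\max(-x,0)$.

Suppose that, for some $K\ge1$,

$$Q_0\le K\varphi,\qquad\varepsilon=\frac\eta{200K},\qquad\text{and either }k_0=u\text{ or }\langle(hZ)_-\rangle\le\frac{\eta\varphi}{16}.\tag{S4.5}$$

Then $\langle Yg\rangle\ge u\eta\varphi/16$. Cauchy–Schwarz and Eq. (S4.3) give

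$$\chi\ge\frac{\langle Yg\rangle^2}{\langle g^2\rangle}\ge\frac{u^2\eta^2}{256(4K+2/u)}\,\varphi.\tag{S4.6}$$

By Eqs. (S1.5) and (S2.2), the memory retains at least a fraction of $U_\tau$ that depends only on $K$, $u$, $\eta$ and $q$.

### S5. The ladder attains the bounds

#### S5.1. Arbitrary gap distributions

We let the depth double from one level to the next, an idea familiar from power-down strategies for idle devices [11]. Choose

$$k_j=ue^{1-2^j},\qquad Q_j=\Pr(\zeta\le1/k_j)\quad(j<J),$$

where $J$ is the least positive integer with $2^{J-1}\ge\ln(1/\varphi)$. The number of states is $2J+2\le6+2\log_2[1+\ln(1/\varphi)]$.

Here $k_0=u$ and $\varphi\le Q_0\le2\varphi/u$. We can therefore satisfy Eq. (S4.5) with $K=2/u$, and Eq. (S4.6) supplies $\theta_0$.

The function $t\mapsto\Pr(\zeta\le t)$ is concave and vanishes at zero. Thus $\ln(Q_{j+1}/Q_j)\le\ln(k_j/k_{j+1})=2^j$ for $j<J-1$. The bound $2^j$ also holds for $j=J-1$, by the choice of $J$. Equation (S4.4) becomes

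$$P_m\le2\varphi\ln\frac1\varepsilon+\Big(1+2\ln\frac1\varepsilon\Big)f\Big\langle\sum_{j\ge0}2^j\min\big(1,\Delta e^{1-2^j}\big)\Big\rangle_0.$$

For $\Delta\le1$, the sum is $O(\Delta)$. For $\Delta>1$, the terms with $2^j\le2(1+\ln\Delta)$ total at most $4(1+\ln\Delta)$, and each remaining term is at most $2^je^{-2^{j-1}}$. The sum is thus $O(\ln(1+\Delta))$ in both cases.

Finally, $1-e^{-\Delta}\le\ln(1+\Delta)$ gives $\varphi\le f\langle\ln(1+\Delta)\rangle_0$. This proves the upper bound in Eq. (6). Independence of the gaps was not used.

#### S5.2. Four states and an equilibrium gate

**The schedule.** Fix $0<r\le u$ with $r\ln(1/\eta)\le\eta/32$. For $b\ge1$ and $f\le r/2$, let the gate close at rate $\beta=r/b$ and open at rate $\beta f/(r-f)$. It is open with probability $f/r$, and while open it triggers observations at rate $r$. The gate obeys detailed balance and consumes no power.

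The gate is open at every observation, so the schedule is a renewal process. Its gaps stochastically dominate an exponential time of rate $r$. Hence $\varphi\ge f/(1+r)\ge f/2$.

**The memory.** Take $J=1$, $k_0=\beta$ and $Q_0=2f/r$. If $\zeta\le1/\beta$, the gate is either open now or has closed within the last $1/\beta$. Each event has probability at most $f/r$, so Eq. (S4.1) holds.

A reading $z$ updates $h$ to $(h+\eta z)/(1+\eta zh)$. If the preceding gap is at least $\ln(1/\eta)$, then $|h|\le\eta$ before the update. In that case $hZ\ge0$ throughout the next gap. Since $|h|\le e^{-\zeta}$, Eq. (S1.1) gives

$$\langle(hZ)_-\rangle\le f\Pr\nolimits_0\big(\Delta<\ln(1/\eta)\big)\le fr\ln(1/\eta)\le\frac{\eta\varphi}{16}.$$

We can thus satisfy Eq. (S4.5) with $K=4/r$. Equations (S4.4) and (S4.6) give

$$G_\tau\ge cf,\qquad\frac{P_m}f\le2\ln\frac1\varepsilon+\frac2b\ln\frac r{2\varepsilon^2f},\tag{S5.1}$$

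where $c>0$ and $\varepsilon$ do not depend on $f$ or $b$.

For $b=\ln(1/f)$ and small $f$, the total power is at most $C'f$ with $C'$ constant. Choosing $f=P/C'$ gives $G_\tau\ge cP/C'$. This completes the last line of Eq. (2).

**Necessary burst length.** After an observation, the gate closes before the next one with probability $1/(1+b)$. It then stays closed for an exponential time of mean at least $1/(2f)$. Therefore

$$\langle\ln(1+\Delta)\rangle_0\ge\max\left\{\frac12,\ \frac{\ln(1/2f)-1}{1+b}\right\},$$

where the first entry follows from $\varphi\ge f/2$. The lower bound in Eq. (6) and Eq. (S5.1) now prove Eq. (8).

### S6. Why two states remain quadratic

Consider any schedule and either state $i$ of a two-state memory. Let $w_z$ be the rate into $i$, and let $r_z$ be the sum of the two rates. Within a gap,

$$\pi_i(t)=\pi_i(0)e^{-r_zt}+\psi_z(t),\qquad\psi_z(t)=w_z\int_0^te^{-r_zs}\,ds.$$

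The function $\psi_z$ is nondecreasing and concave, so $\int_0^\Delta\pi_i\,dt\ge\Delta\psi_z(\Delta)/2$. The sign $Z$ is independent of $\Delta$, and nondecreasing functions of $\Delta$ have nonnegative covariance. Hence

$$p_i\ge\frac f2\langle\Delta\,\psi_Z(\Delta)\rangle_0\ge\frac12\langle\psi_Z(\Delta)\rangle_0.$$

During a gap, $\pi_i$ is monotone and increases by at most $\psi_Z(\Delta)$. Its mean increase equals its mean decrease. By Eq. (S1.3),

$$|c_i|\le\langle|\dot\pi_i|\rangle\le2f\langle\psi_Z(\Delta)\rangle_0\le4fp_i.$$

Thus $|s_i|\le4f$, which proves Eq. (10). Since $f\le P/E_s$, we have $\widehat G_2=O(P^2)$. The Poisson construction in Section S8 of Ref. [6] attains order $P^2$.

### S7. Why three states cannot remove the logarithm

Consider any schedule and any three-state memory. Put $x=\max(f,P_m)$ and $L=\ln(1/x)$. We prove that, for small $x$,

$$\chi=O(x/L).\tag{S7.1}$$

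All constants in the proof, including the smallness threshold, depend only on $\kappa$.

#### S7.1. Reduction to motion within gaps

By Eq. (S2.1), state $i$ contributes at most $\min(|c_i|,x^2/p_i)$ to $\chi$. States with $p_i>x^{0.9}$ contribute at most $x^{1.1}$. It remains to prove $|c_B|=O(x/L)$ for a state $B$ with $p_B\le x^{0.9}$.

Let $\Omega_i$ be the difference between the largest and smallest values of $\pi_i$ in a gap. Call $i$ *quiet under $z$* if

$$f\langle\Omega_i;Z=z\rangle_0=O(x/L).$$

We first show that $\int_0^\Delta|\dot\pi_B|\,dt\le3\Omega_B$. If $W_z$ has real eigenvalues, $\dot\pi_B$ changes sign at most once, and the claim follows. Otherwise the eigenvalues are $0$ and $-\alpha\pm i\omega$ with $\omega>0$, and

$$2(\alpha^2-\omega^2)=\operatorname{tr}W_z^2=\sum_{i,j}(W_z)_{ij}(W_z)_{ji}\ge0.$$

Then $\dot\pi_B$ is a damped cosine whose successive lobes shrink by a factor of at least $e^3$. The first two monotone pieces of $\pi_B$ contribute at most $2\Omega_B$, and the rest at most $\Omega_B$.

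By Eq. (S1.3), $|c_B|\le3f\langle\Omega_B\rangle_0$. It therefore suffices to show that $B$ is quiet under both sensor values.

#### S7.2. Finding quiet states

**A criterion.** Suppose that, under $z$, the total rate into a set $R$ from any outside state is at most $w$. Suppose also that

$$w\,a_z(R)=O(x^{1.1}).\tag{S7.2}$$

We claim that the probability $\rho=\sum_{i\in R}\pi_i$ is quiet under $z$.

Write $\dot\rho=j_{in}-j_{out}$, where $j_{in}\le w$. The log sum inequality gives $\sigma\ge(j_{out}-j_{in})\ln(j_{out}/j_{in})$. If $|\dot\rho|>x^{-0.05}w$, then $j_{out}>x^{-0.05}j_{in}$, so $\sigma\ge L|\dot\rho|/20$. In all cases,

$$|\dot\rho|\le x^{-0.05}w+20\sigma/L.$$

The range of $\rho$ in a gap is at most

$$\frac1L+\int_0^\Delta|\dot\rho|\,\mathbf 1_{\rho>1/L}\,dt\le\frac1L+x^{-0.05}wL\int_0^\Delta\rho\,dt+\frac{20}L\int_0^\Delta\sigma\,dt.$$

Averaging over gaps with $Z=z$ and multiplying by $f$ gives at most $21x/L+O(x^{1.05}L)$, as claimed.

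**Each sensor value has a quiet state.** Fix $z$. If both rates into $B$ are at most $x^{0.2}$, the criterion with $R=\{B\}$ shows that $B$ is quiet under $z$.

Otherwise, some state $A$ has $w^z_{AB}>x^{0.2}$. Flux balance at $B$ gives $a_z(A)w^z_{AB}\le\kappa p_B$. Thus $R=\{A,B\}$ has $a_z(R)=O(x^{0.7})$, and the third state $C$ has $a_z(C)\ge1/4$.

Let $w_z=w^z_{CA}+w^z_{CB}$. The event $\{Z=z,M\in R\}$ is left at mean rate at most $\kappa a_z(R)+f$. Flux balance for this event gives

$$w_z\le4[\kappa a_z(R)+f]=O(x^{0.7}).$$

The criterion applies to $R$. Since $\pi_C=1-\rho$, state $C$ is quiet under $z$.

**The same pair under both values.** Suppose that the second alternative holds for both sensor values, with the same $C$. Then $\delta=p_A+p_B=O(x^{0.7})$. Let $k=w^{z_*}_{i_*C}$ be the largest of the four rates from $R$ to $C$. It is positive by connectivity.

The mean flux out of $R$ is at most $k\delta$, so $w_z\le4k\delta$ for both $z$. Stationarity of $\rho^2$ gives

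$$k\langle\pi_{i_*}^2;Z=z_*\rangle\le\langle\rho\,j_{out}\rangle=\langle\rho\,j_{in}\rangle\le4k\delta^2.$$

Since $|\dot\pi_{i_*}|\le\kappa$, splitting at the level $1/L$ as before gives

$$\Omega_{i_*}\le\frac1L+\kappa L^2\int_0^\Delta\pi_{i_*}^2\,dt.$$

Hence $f\langle\Omega_{i_*};Z=z_*\rangle_0\le x/L+O(L^2x^{1.4})$. Thus $i_*\ne C$ is quiet under $z_*$, while $C$ is quiet under $-z_*$.

We conclude that either $B$ is quiet under both values, which finishes the proof, or two different states are quiet under the two values.

#### S7.3. Two different quiet states make all states quiet

This step is a quantitative relative of the absence of pumping on a network without loops [12,13]. Relabel the states so that $2$ is quiet under $+$ and $1$ is quiet under $-$.

**Motion in one gap.** For the rates under $+$, put $\vartheta=w_{21}/(w_{21}+w_{23})$, with $\vartheta=0$ if the denominator vanishes. The master equation gives exactly

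$$\frac d{dt}(\pi_1+\vartheta\pi_2)=-[w_{13}+(1-\vartheta)w_{12}]\pi_1+[w_{31}+\vartheta w_{32}]\pi_3=-r_+\xi_+.$$

Here $r_+$ is the sum of the two brackets, and

$$\xi_+=\pi_1-\mu_+(1-\pi_2),$$

where $\mu_+\in[0,1]$ is the second bracket divided by $r_+$. If $r_+=0$, take $\mu_+=0$.

With $e(t)=(\vartheta-\mu_+)[\pi_2(t)-\pi_2(0)]$, the equation reads $\frac d{dt}(\xi_++e)=-r_+(\xi_++e)+r_+e$. Since $|e(t)|\le\Omega_2$, integration gives

$$|\xi_+(t)-\xi_+(0)\exp(-r_+t)|\le2\Omega_2.$$

Define an ideal motion with the same starting point, in which $\pi_2$ stays fixed and $\xi_+$ decays exactly exponentially. It moves $\pi_1$ monotonically toward the line $\xi_+=0$, through some distance $\ell$ during the gap. The actual motion differs from it by at most $3\Omega_2$ in $\pi_1$ and $\Omega_2$ in $\pi_2$. In particular,

$$\Omega_1\le\ell+6\Omega_2,\qquad\Omega_3\le\Omega_1+\Omega_2.\tag{S7.3}$$

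The same statements hold under $-$ with labels $1$ and $2$ exchanged, and with $\xi_-=\pi_2-\mu_-(1-\pi_1)$.

**A common Lyapunov function.** The lines $\xi_\pm=0$ have a common point $(\pi_1^*,\pi_2^*)\in[0,1]^2$, because $y\mapsto\mu_+[1-\mu_-(1-y)]$ maps $[0,1]$ into itself. With $d_i=\pi_i-\pi_i^*$, we have $\xi_+=d_1+\mu_+d_2$ and $\xi_-=d_2+\mu_-d_1$. Define

$$V=2|\xi_+|+2|\xi_-|+|d_1|+|d_2|.$$

Every ideal motion decreases $V$ by at least the distance travelled. By symmetry, it is enough to check a motion under $+$ with $\xi_+>0$, in which $d_1$ decreases. There are two cases.

- If $\xi_->0$, then $|\xi_-|$ does not increase. The change of $V$ per unit distance is at most $-2+1=-1$.
- If $\xi_-\le0$, then $0<\xi_+\le(1-\mu_+\mu_-)d_1$, so $d_1>0$. The change is at most $-2+2\mu_--1\le-1$.

The function $V$ has Lipschitz constant at most $5$ in each coordinate. Over an actual gap, therefore,

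$$V(\Delta)-V(0)\le-\ell+20\big(\Omega_2\mathbf 1_{Z=+}+\Omega_1\mathbf 1_{Z=-}\big).$$

The left side has zero gap average by stationarity. Hence $f\langle\ell\rangle_0=O(x/L)$. By Eq. (S7.3), every state is quiet under both values, which proves Eq. (S7.1).

Since $x\le\max(1,1/E_s)P$, we obtain $\widehat G_3=O(P/\ln(P_{ref}/P))$. The Poisson construction in Section S9 of Ref. [6] attains this order. This completes Eq. (2).

### S8. Observations triggered by a diffusing messenger

Consider a simple random walk on $(\mathbb Z/N\mathbb Z)^d$ with unit time steps. Its visits to the origin, with a uniformly random time offset, form a renewal schedule with $f=N^{-d}$.

Let $F_N(t)$ be the probability of no return by time $t$, and let $F_\infty(t)$ be its counterpart on $\mathbb Z^d$. Then $F_N\le F_\infty$, with equality for $t<N$. Markov's inequality also gives $F_N(t)\le N^d/t$. Since $\langle\ln(1+\Delta)\rangle_0=\int_0^\infty F_N(t)\,dt/(1+t)$,

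$$\int_0^N\frac{F_\infty(t)}{1+t}\,dt\le\langle\ln(1+\Delta)\rangle_0\le1+\int_0^{N^d}\frac{F_\infty(t)}{1+t}\,dt.$$

For large $t$, the classical estimates [14] give $F_\infty(t)=\Theta(t^{-1/2})$ for $d=1$, $\Theta(1/\ln t)$ for $d=2$, and $\Theta(1)$ for $d\ge3$. Both bounds are then of order $1$, $\ln\ln N$ and $\ln N$, respectively. Equation (9) follows from Eq. (6).

### S9. Domain of validity

**Schedules.** The lower bound in Eq. (6) uses independent gaps, and we do not claim it for other schedules. The upper bound in Eq. (6) and the upper bounds in Eq. (2) hold for all schedules as defined in the main text. No work is charged for generating a schedule. Charging for a driven scheduler would not change Eq. (2), because its constructions use only Poisson sampling and an equilibrium gate. Feedback from the memory to the schedule is not covered.

**Limitations of the approach.** Equation (6) concerns fractions $\theta\le\theta_0$ of the available information, and the constants are not optimized. We have not determined the fewest states needed for a given renewal schedule. All results use readout from the memory alone. The rate cap enters the impossibility results only in Section S3.3 and in the three-state bound.
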